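\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{Debiased Moments under Conditional Moment Restrictions:\\
A Short Proof of Their Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Debiased inference in models with Conditional Moment Restrictions (CMRs) rests on moments that do not react, to first order, to nuisance parameters. \citet{AE24} characterized all such moments for smooth functionals, allowing the conditioning variables to differ across restrictions. Their proof combines a general theorem on orthogonal moments with the tangent space theorem of \citet{CS18}, carried over to the model in which the functional is held fixed. This paper gives a self-contained proof, about one page long, that uses neither theorem and never forms a tangent space or a restricted model. We first describe all moments, debiased or not. Unbiasedness alone forces a moment to equal, at the truth, a sum of residuals times instruments, and these instruments then determine its gradient. The functional of interest enters only in the last step, which is linear algebra.

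\begin{description}
\item[Keywords:] Conditional Moment Restrictions; Local Robustness; Orthogonal Instruments.
\item[\emph{JEL classification:}] C14; C36.
\end{description}
\end{abstract}

\section{Introduction}

Many economic models state that certain residuals have mean zero given certain observed variables. These Conditional Moment Restrictions (CMRs) often contain unknown functions, and machine learning estimates of those functions carry a regularization bias. Locally Robust (LR), or debiased, moments remove the first-order effect of that bias on the parameter of interest; see \citet{DML18} and \citet{CEINR22}. It is therefore useful to know all the LR moments that a model offers.

Theorem 1 of \citet{AE24} (AE) gives the list. The LR moments are the sums of residuals times Orthogonal Instrumental Variables (OR-IVs). These are the instruments orthogonal to the derivative of the CMRs in every direction that leaves the parameter of interest unchanged. OR-IVs go back to \citet[Section 7]{CEIN16}, who treated the finite-dimensional parameter of the residuals. \citet{A25} shows how to estimate them.

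The proof in AE, the only one we know of, is brief because it imports two theorems. The first identifies LR moments with functions orthogonal to the tangent space of the restricted model, in which the parameter of interest is fixed \citep[Theorem 1]{AE26}. The second computes the orthocomplement of the tangent space of the full model; it is Theorem 4.1 of \citet{CS18} (CS). AE carry the second result over to the restricted model and finish with a duality argument for a projected operator.

This paper proves the characterization directly. We postpone local robustness and ask what an arbitrary moment can look like. The answer comes in two steps. First, reweighting the distribution of the data, with the parameter left where it is, shows that the moment equals an IV moment at the truth. No derivative is taken in this step. Second, two moments that agree at the truth have the same gradient. Local robustness is a condition on the gradient, so it remains only to check it for IV moments, where it is a matter of iterated expectations.

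Three parts of the earlier argument disappear. We compute no tangent space. We need no general equivalence between LR moments and an orthocomplement, and so none of the domination and richness conditions under which \citet{AE26} establish it. And we never need paths of distributions that keep the parameter of interest fixed while the nuisance parameters move. The only analytic input is one lemma, which we prove in a few lines.

The tools are classical, and our contribution is their arrangement. Bounded reweightings are the usual way to build submodels of CMRs; see \citet{HP11}, CS and, more recently, \citet{CKB26}. The lemma is a form of the generalized information equality \citep{NM94}. Close versions are Lemma I.7.2 of \citet{IH81} and Lemma 22 of \citet{AE26}, and its consequence \eqref{key} also underlies the theorem of CS. For parametric residuals and one conditioning variable, the form ``residuals times instruments'' is familiar from \citet{C87} and \citet[Chapter 4]{T06}.

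Section \ref{setting} describes the model and the assumptions. Section \ref{main} states the characterization and the representation behind it. Section \ref{scores} obtains the same class when local robustness is defined through scores, and Section \ref{final} concludes. Appendix \ref{proofs} contains the whole proof of the main theorem. Appendix \ref{extra} proves the results of Section \ref{scores}, on which the main theorem does not depend.

\bigskip\noindent\textbf{Notation:} $\E$ is the expectation under the true distribution $\PP_0$ of $Z$. We write $L^2$ for $L^2(\PP_0)$, $\|\cdot\|$ for its norm, and $L^2_0$ for its mean-zero subspace. $L^2(W)$ is the Hilbert space of vectors $\kappa=(\kappa_j(W_j))_{j=1}^J$ with entries in $L^2$, under $\langle\kappa,k\rangle_{L^2(W)}=\sum_j\E[\kappa_jk_j]$. Limits in $\tau$ are taken as $\tau\downarrow0$, and $d/d\tau$ is the right derivative at zero. For bounded functions we use versions that are bounded everywhere.

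\section{General Setting}\label{setting}

Let $W_1,\dots,W_J$ be subvectors of $Z$. They may overlap in any way, and some may be constant. The parameter $\lambda=(\theta,\eta)$ ranges over a neighborhood of its true value $\lambda_0$ in $\lambda_0+\HH$, where $\HH$ is the Hilbert space of directions that AE denote by $\overline{\Delta(\lambda_0)}$. Given square-integrable residuals $\rho_j(Z,\lambda)$, we say that $\PP$ \emph{satisfies the CMRs at} $\lambda$ if
\begin{equation}\label{cmr}
\E_\PP[\rho_j(Z,\lambda)\mid W_j]=0\quad \PP\text{-a.s.},\qquad j=1,\dots,J.
\end{equation}
The model consists of the distributions that do so at some $\lambda$. Put $m(\lambda)=(\E[\rho_j(Z,\lambda)\mid W_j])_{j=1}^J$. Each $\kappa\in L^2(W)$ defines an \emph{IV moment}
\[
g^\kappa(Z,\lambda)=\sum_{j=1}^J\rho_j(Z,\lambda)\kappa_j(W_j).
\]
For any function $g(Z,\lambda)$ we write $g_0=g(\cdot,\lambda_0)$. Let $\cS=\{g_0^\kappa:\kappa\in L^2(W)\}$, and let $\cS^\perp$ be its orthocomplement in $L^2_0$.

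A \emph{curve} with direction $h\in\HH$ is a family $\lambda_\tau$, for small $\tau\ge0$, such that $(\lambda_\tau-\lambda_0)/\tau\to h$ in $\HH$. A \emph{path} with direction $h$ and score $s\in L^2_0$ is such a curve together with distributions $\PP_\tau$ that satisfy the CMRs at $\lambda_\tau$, have $\E_\tau[\rho_j(Z,\lambda_\tau)^2]=O(1)$ for each $j$, and are differentiable in quadratic mean:
\begin{equation}\label{dqm}
\frac{q_\tau-q_0}{\tau}\to\frac12\,s\,q_0\quad\text{in }L^2(\mu),\qquad q_\tau=\sqrt{d\PP_\tau/d\mu}.
\end{equation}
Here $\E_\tau$ is the expectation under $\PP_\tau$ and $\mu$ is a dominating measure.\footnote{All limits can be taken along sequences $\tau_n\downarrow0$, for which a common $\mu$ always exists. We do not require $\PP_\tau\ll\PP_0$.}

AE work under Assumptions 4.1 and 4.2 of CS. We use those conditions in the following form.\footnote{AE cite the two assumptions without displaying them. Our statement of them, and of the conditions on paths, is a paraphrase from memory that we have not compared with the printed text of CS. Every result below is proved from the conditions as displayed here.}

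\begin{assumption}\label{a1}
(i) $\PP_0$ satisfies the CMRs at $\lambda_0$.
(ii) $m$ is Fr\'echet differentiable at $\lambda_0$, with derivative $\nabla m:\HH\to L^2(W)$.
(iii) Each map $\lambda\mapsto\rho_j(\cdot,\lambda)\in L^2$ is continuous at $\lambda_0$.
(iv) The directions of paths span a dense subspace of $\HH$.
(v) The bounded elements of $\cS^\perp$ are dense in $\cS^\perp$.
\end{assumption}

\begin{assumption}\label{a2}
(i) Each $\E[\rho_j(Z,\lambda_0)^2\mid W_j]$ is bounded.
(ii) There is $c<\infty$ such that $\|\kappa\|_{L^2(W)}\le c\|g_0^\kappa\|$ for all $\kappa\in L^2(W)$.
\end{assumption}

By Assumptions \ref{a1}(i) and \ref{a2}(i), $\kappa\mapsto g_0^\kappa$ is a continuous linear map from $L^2(W)$ into $L^2_0$. By Assumption \ref{a2}(ii), it is one-to-one and its range $\cS$ is closed.

\section{Characterization and Existence of LR Moments}\label{main}

The parameter of interest is $\psi(\lambda_0)\in\mathbb{R}^{d_\psi}$. As in AE, its derivative along a curve with direction $h$ is $\dot\psi(h)=\langle h,r_\psi\rangle_\HH$, read componentwise, where $r_\psi=(r_{\psi,t})_{t=1}^{d_\psi}$ has entries in $\HH$. Let
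\[
r_\psi^\perp=\{h\in\HH:\dot\psi(h)=0\},\qquad
\mathcal V_{r_\psi^\perp}=\{\nabla m[h]:h\in r_\psi^\perp\}.
\]
A claim about all LR moments needs a class of candidates. AE leave this class implicit. We take a wide one, with no restriction on functional form.

\begin{definition}\label{def}
A function $g(Z,\lambda)$ with $g_0\in L^2$ is a \emph{moment} if the following hold.
\begin{itemize}
\item[(M1)] $\E_\PP[g_0]=0$ for every $\PP$ that satisfies the CMRs at $\lambda_0$ and has a bounded density with respect to $\PP_0$.
\item[(M2)] There is a \emph{gradient} $r_g\in\HH$ such that $\frac{d}{d\tau}\E[g(Z,\lambda_\tau)]=\langle h,r_g\rangle_\HH$ along every curve.
\item[(M3)] $\langle h,r_g\rangle_\HH=-\E[g_0s]$ along some set of paths whose directions span a dense subspace of $\HH$.
\end{itemize}
A moment is \emph{LR} if $\frac{d}{d\tau}\E[g(Z,\lambda_\tau)]=0$ along every curve with direction in $r_\psi^\perp$.
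\end{definition}

The last requirement is condition (3.1) of AE. Conditions (M1) and (M2) say that $g$ is unbiased and has a differentiable mean. Condition (M3) is the derivative of the identity $\E_\tau[g(Z,\lambda_\tau)]=0$. Lemma \ref{info} proves it from that identity whenever $g(\cdot,\lambda_\tau)\to g_0$ in $L^2$ and $\E_\tau[g(Z,\lambda_\tau)^2]=O(1)$, which is the regularity already asked of the residuals. Some such link to the model is indispensable, since otherwise any unbiased $g_0$, held constant in $\lambda$, would count as LR. If $g$ contains a further nuisance parameter to which it is globally robust, as in condition (3.2) of AE, we fix that parameter at its true value. IV moments satisfy that condition because $\cS\subseteq L^2_0$.

We can now state Theorem 1 of AE. We give its last two claims as equivalences.

\begin{theorem}\label{thm1}
Let Assumptions \ref{a1} and \ref{a2} hold. A function of $Z$ is the value $g_0$ of a LR moment if and only if it has the form
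\begin{equation}\label{form}
g_0(Z)=\sum_{j=1}^J\rho_j(Z,\lambda_0)\kappa_{0j}(W_j),
\end{equation}
where $\kappa_0\in L^2(W)$ satisfies
\begin{equation}\label{orth}
\sum_{j=1}^J\E\big[\nabla m_j[h]\,\kappa_{0j}(W_j)\big]=0\qquad\text{for all }h\in r_\psi^\perp.
\end{equation}
In that case $g_0\in L^2_0$ and the IV moment $g^{\kappa_0}$ is itself LR. There is no LR moment with $g_0\ne0$ if and only if $\mathcal V_{r_\psi^\perp}$ is dense in $L^2(W)$. Finally, \eqref{orth} holds if and only if $(\nabla m)^*\kappa_0=C'r_\psi$ for some $C\in\mathbb{R}^{d_\psi}$, where $(\nabla m)^*$ is the adjoint of $\nabla m$.
\end{theorem}

Theorem \ref{thm1} is read off from the next result, in which $\psi$ does not appear. It says that, to first order, every moment is an IV moment.

\begin{theorem}\label{thm2}
Let Assumptions \ref{a1} and \ref{a2} hold. Every $g^\kappa$ is a moment, with gradient $(\nabla m)^*\kappa$. Conversely, for every moment $g$ there is a unique $\kappa_0\in L^2(W)$ such that
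\[
g_0=g_0^{\kappa_0}\qquad\text{and}\qquad r_g=(\nabla m)^*\kappa_0.
\]
\end{theorem}

\begin{remark}
Relevance follows from the same representation. A LR moment is informative in the sense of AE when its derivative is nonzero in some direction, that is, when $r_g\ne0$. Since $r_g=(\nabla m)^*\kappa_0$ lies in the span of the $r_{\psi,t}$, this happens exactly when $\langle\nabla m[r_{\psi,t}],\kappa_0\rangle_{L^2(W)}\ne0$ for some $t$. This is the criterion in Theorem 2 of AE.
\end{remark}

\section{Does the Definition of Local Robustness Matter?}\label{scores}

\subsection{Orthogonality to Scores}

In their proof, AE regard LR moments as the elements of $L^2_0$ orthogonal to the scores of deviations with $\dot\psi(h)=0$. This description makes no use of Definition \ref{def}, and it leads to the same class. Let $\mathcal T_0$ be the set of finite sums $\sum_ic_is_i$, where $(h_i,s_i)$ are the directions and scores of paths and $\dot\psi(\sum_ic_ih_i)=0$. When the pairs $(h,s)$ form a linear space, $\mathcal T_0$ is simply the set of scores of paths with $\dot\psi(h)=0$.

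\begin{proposition}\label{pscore}
Let Assumptions \ref{a1} and \ref{a2} hold. A function $g_0\in L^2_0$ is orthogonal to $\mathcal T_0$ if and only if it satisfies \eqref{form} and \eqref{orth} for some $\kappa_0\in L^2(W)$. The same is true if $\mathcal T_0$ is replaced by the scores of the paths with $\dot\psi(h)=0$, or of those with $\psi(\lambda_\tau)\equiv\psi(\lambda_0)$, provided that the directions of these paths span a dense subspace of $r_\psi^\perp$.
\end{proposition}

The proviso is Assumption \ref{a1}(iv) for the restricted model. It is used implicitly when the theorem of CS is carried over to that model.

\subsection{A Regression with a Nonnegative Outcome}

The proviso does not follow from Assumptions \ref{a1} and \ref{a2}, and the second claim of Proposition \ref{pscore} can fail without it. Avoiding the restricted model therefore saves a hypothesis as well as a step.

To see this, let $Z=(Y,V,X)$ take values in $[0,\infty)\times(0,1)\times\{0,1\}$, and let $J=1$ and $W=(V,X)$. Under $\PP_0$, $V$ has density $2v$ and $X$ is an independent fair coin. Given $W$, the outcome $Y$ equals $V+1/V$ with probability $V^2/(1+V^2)$, and zero otherwise. Take $\lambda=\theta\in\mathbb{R}^2$, with true value zero, and
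\[
\rho(Z,\theta)=Y-V-\theta_1X-\theta_2(1-X),\qquad\psi(\theta)=\theta_1+\theta_2.
\]

\begin{proposition}\label{pexample}
This model satisfies Assumptions \ref{a1} and \ref{a2}. The values of its LR moments are the functions $(Y-V)\kappa_0(W)$ with $\kappa_0\in L^2(W)$ and $\E[(2X-1)\kappa_0]=0$. The function $(Y-V)X$ is not among them, yet it is orthogonal to the score of every path with $\dot\psi(h)=0$.
\end{proposition}

The scores in this example do not form a linear space, so it lies outside the setting of \citet[Assumption 1]{AE26}. Theorem \ref{thm1} still applies to it.

\section{Final Remarks}\label{final}

The characterization of AE joins two separate facts. The IV form holds for every moment and comes from unbiasedness. The orthogonality of the instruments is a condition on the gradient, and it is the only place where the parameter of interest matters. Proving the two facts in this order makes the tangent space calculations unnecessary, and one representation then serves all smooth functionals.

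\appendix
\bigskip
\begin{center}{\Large\textsc{Appendix}}\end{center}

\section{Proofs of Main Results}\label{proofs}

\begin{lemma}\label{info}
Let \eqref{dqm} hold. If $u_\tau\to u_0$ in $L^2$ and $\E_\tau[u_\tau^2]=O(1)$, then
$(\E_\tau[u_\tau]-\E[u_\tau])/\tau\to\E[u_0s]$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{info}:} The functions $v_\tau=u_\tau(q_\tau+q_0)$ are bounded in $L^2(\mu)$. Hence the linear functionals $L_\tau(a)=\frac12\int v_\tau\,a\,q_0\,d\mu$ on $L^2$ have bounded norms, and \eqref{dqm} gives
\[
\frac{\E_\tau[u_\tau]-\E[u_\tau]}{\tau}=\int v_\tau\,\frac{q_\tau-q_0}{\tau}\,d\mu=L_\tau(s)+o(1).
\]
For bounded $a$, $L_\tau(a)$ is the inner product in $L^2(\mu)$ of $u_\tau q_0$ and $a(q_\tau+q_0)/2$. These converge in norm to $u_0q_0$ and $aq_0$, so $L_\tau(a)\to\E[u_0a]$. Since bounded functions are dense in $L^2$ and the $L_\tau$ have bounded norms, the same limit holds for $a=s$. $\blacksquare$

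\bigskip\noindent\textbf{Proof of Theorem \ref{thm2}:}
\emph{IV moments.} Iterated expectations give (M1) for $g^\kappa$. They also give $\E[g^\kappa(Z,\lambda)]=\langle m(\lambda),\kappa\rangle_{L^2(W)}$, so (M2) holds with gradient $(\nabla m)^*\kappa$ by Assumption \ref{a1}(ii). Now take any path. For bounded $\kappa$, the functions $u_\tau=g^\kappa(\cdot,\lambda_\tau)$ have $\E_\tau[u_\tau]=0$ and $\E_\tau[u_\tau^2]=O(1)$, and they converge in $L^2$ by Assumption \ref{a1}(iii). Lemma \ref{info} then yields
\begin{equation}\label{key}
\langle h,(\nabla m)^*\kappa\rangle_\HH=-\E[g_0^\kappa s].
\end{equation}
Both sides are continuous in $\kappa$, so \eqref{key} holds for all $\kappa\in L^2(W)$. With Assumption \ref{a1}(iv), this is (M3).

\emph{The value of a moment $g$.} Take $a\in\cS^\perp$ with $|a|\le1$, and let $d\PP=(1+a)\,d\PP_0$. This is a probability distribution. It satisfies the CMRs at $\lambda_0$, because
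\[
\E_\PP[g_0^\kappa]=\E[g_0^\kappa]+\E[g_0^\kappa a]=0\qquad\text{for every bounded }\kappa.
\]
Applying (M1) to $\PP_0$ and to $\PP$ gives $\E[g_0]=0$ and $\E[g_0a]=0$. By rescaling and Assumption \ref{a1}(v), $g_0$ is orthogonal to all of $\cS^\perp$. As $\cS$ is closed, $g_0=g_0^{\kappa_0}$ for some $\kappa_0$, which is unique by Assumption \ref{a2}(ii).

\emph{Its gradient.} Along the paths in (M3), equation \eqref{key} gives
\[
\langle h,r_g\rangle_\HH=-\E[g_0s]=\langle h,(\nabla m)^*\kappa_0\rangle_\HH.
\]
These directions span a dense subspace of $\HH$, so $r_g=(\nabla m)^*\kappa_0$. $\blacksquare$

\bigskip\noindent\textbf{Proof of Theorem \ref{thm1}:} By Theorem \ref{thm2}, every moment satisfies \eqref{form} for some $\kappa_0$, every $\kappa_0$ arises from the moment $g^{\kappa_0}$, and in both cases
\[
\frac{d}{d\tau}\E[g(Z,\lambda_\tau)]=\langle\nabla m[h],\kappa_0\rangle_{L^2(W)}=\langle h,(\nabla m)^*\kappa_0\rangle_\HH.
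\]
Hence the moment is LR exactly when \eqref{orth} holds. By the middle expression, \eqref{orth} says that $\kappa_0$ is orthogonal to $\mathcal V_{r_\psi^\perp}$. This forces $\kappa_0=0$, equivalently $g_0=0$, if and only if $\mathcal V_{r_\psi^\perp}$ is dense. By the last expression, \eqref{orth} says that $(\nabla m)^*\kappa_0$ belongs to $(r_\psi^\perp)^\perp$, which is the span of $r_{\psi,1},\dots,r_{\psi,d_\psi}$. $\blacksquare$

\section{Proofs of Additional Results}\label{extra}

\noindent\textbf{Proof of Proposition \ref{pscore}:} For bounded $a\in\cS^\perp$, the distributions $(1+\tau a)\,d\PP_0$ and the constant curve $\lambda_\tau=\lambda_0$ form a path with score $a$. This score belongs to each of the three sets in the statement. By Assumption \ref{a1}(v), any $g_0\in L^2_0$ orthogonal to one of them lies in $\cS$, say $g_0=g_0^{\kappa_0}$.

By \eqref{key} and linearity, $g_0^{\kappa_0}$ is orthogonal to one of these sets if and only if $v=(\nabla m)^*\kappa_0$ is orthogonal to the corresponding directions. Those directions lie in $r_\psi^\perp$, so \eqref{orth} is sufficient. Under the proviso it is also necessary. For $\mathcal T_0$, let $D$ be the span of the directions of all paths. The linear form $\langle\cdot,v\rangle_\HH$ vanishes on $D\cap r_\psi^\perp$, which is the kernel of $\dot\psi:D\to\mathbb{R}^{d_\psi}$. It therefore equals $C'\dot\psi$ on $D$ for some $C$. Since $D$ is dense, $v=C'r_\psi$, which gives \eqref{orth}. $\blacksquare$

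\bigskip\noindent\textbf{Proof of Proposition \ref{pexample}:} Put $\varepsilon=Y-V\ge-1$. Direct calculation gives $\E[\varepsilon\mid W]=0$, $\E[\varepsilon^2\mid W]=1$ and $\E[Y^3]=\E[(1+V^2)^2/V]\le8$. Since $\rho$ is affine in $\theta$ with bounded slopes, Assumptions \ref{a1}(i)--(iii) and \ref{a2} follow. Given $W$, the outcome takes two values, so every element of $L^2$ has the form $a(W)+b(W)\varepsilon$ with $a,b\in L^2(W)$. Thus $\cS^\perp$ consists of the mean-zero elements of $L^2(W)$, and Assumption \ref{a1}(v) holds.

For $s=X\varepsilon$ and $\tau<1$, the distribution $(1+\tau s)\,d\PP_0$ satisfies the CMR at $\theta_\tau=(\tau,0)$. The second moments of the residual are bounded because $\E[Y^3]<\infty$. Condition \eqref{dqm} holds by dominated convergence, since $|\sqrt{1+\tau s}-1|\le\tau|s|$. So $(1,0)$ is the direction of a path. Taking $s=(1-X)\varepsilon$ gives $(0,1)$, and Assumption \ref{a1}(iv) holds.

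The space $r_\psi^\perp$ is spanned by $(1,-1)$, and $\nabla m[(1,-1)]=1-2X$. Theorem \ref{thm1} gives the stated class, which excludes $\kappa_0=X$.

Finally, suppose that a path has $h_1<0$. On $B_\tau=\{X=1,\ V<-\theta_{1\tau}\}$ the CMR would make the conditional mean of $Y$ negative, so $\PP_\tau(B_\tau)=0$. Restricting \eqref{dqm} to $B_\tau$ gives
\[
\frac{|\theta_{1\tau}|}{\sqrt2\,\tau}=\frac{\PP_0(B_\tau)^{1/2}}{\tau}\le\frac12\|s\mathbf 1_{B_\tau}\|+o(1)\to0,
\]
which contradicts $h_1<0$. Hence $h_1\ge0$, and likewise $h_2\ge0$. Every path with $h_1+h_2=0$ therefore has $h=0$, and \eqref{key} shows that its score is orthogonal to $\varepsilon X$. $\blacksquare$

\begin{thebibliography}{99}

\bibitem[Arga\~naraz(2025)]{A25}
\textsc{Arga\~naraz, F.} (2025): ``Automatic Debiased Machine Learning of Structural Parameters with General Conditional Moments,'' arXiv:2512.08423.

\bibitem[Arga\~naraz and Escanciano(2024)]{AE24}
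\textsc{Arga\~naraz, F. and J. C. Escanciano} (2024): ``Machine Learning Debiasing with Conditional Moment Restrictions: An Application to LATE,'' arXiv:2410.23785.

\bibitem[Arga\~naraz and Escanciano(2026)]{AE26}
\textsc{Arga\~naraz, F. and J. C. Escanciano} (2026): ``When Is Neyman-Orthogonal Inference Feasible? Existence and Relevance,'' arXiv:2303.11418, September 2026 revision of ``On the Existence and Information of Orthogonal Moments'' (2023).

\bibitem[Chamberlain(1987)]{C87}
\textsc{Chamberlain, G.} (1987): ``Asymptotic Efficiency in Estimation with Conditional Moment Restrictions,'' \emph{Journal of Econometrics}, 34, 305--334.

\bibitem[Chen and Santos(2018)]{CS18}
\textsc{Chen, X. and A. Santos} (2018): ``Overidentification in Regular Models,'' \emph{Econometrica}, 86, 1771--1817.

\bibitem[Chen et~al.(2026)]{CKB26}
\textsc{Chen, Y., E. H. Kennedy, and S. Balakrishnan} (2026): ``On the Equivalence between Neyman Orthogonality and Pathwise Differentiability,'' arXiv:2603.15817.

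\bibitem[Chernozhukov et~al.(2018)]{DML18}
\textsc{Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins} (2018): ``Double/Debiased Machine Learning for Treatment and Structural Parameters,'' \emph{Econometrics Journal}, 21, C1--C68.

\bibitem[Chernozhukov et~al.(2016)]{CEIN16}
\textsc{Chernozhukov, V., J. C. Escanciano, H. Ichimura, and W. K. Newey} (2016): ``Locally Robust Semiparametric Estimation,'' arXiv:1608.00033, first version.

\bibitem[Chernozhukov et~al.(2022)]{CEINR22}
\textsc{Chernozhukov, V., J. C. Escanciano, H. Ichimura, W. K. Newey, and J. M. Robins} (2022): ``Locally Robust Semiparametric Estimation,'' \emph{Econometrica}, 90, 1501--1535.

\bibitem[Hristache and Patilea(2011)]{HP11}
\textsc{Hristache, M. and V. Patilea} (2011): ``Semiparametric Efficiency Bounds for Seemingly Unrelated Conditional Moment Restrictions,'' arXiv:1111.6428.

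\bibitem[Ibragimov and Has'minskii(1981)]{IH81}
\textsc{Ibragimov, I. A. and R. Z. Has'minskii} (1981): \emph{Statistical Estimation: Asymptotic Theory}, Springer.

\bibitem[Newey and McFadden(1994)]{NM94}
\textsc{Newey, W. K. and D. McFadden} (1994): ``Large Sample Estimation and Hypothesis Testing,'' in \emph{Handbook of Econometrics}, vol.~4, Elsevier, 2111--2245.

\bibitem[Tsiatis(2006)]{T06}
\textsc{Tsiatis, A. A.} (2006): \emph{Semiparametric Theory and Missing Data}, Springer.

\end{thebibliography}
\end{document}
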